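\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{An Infinite-Horizon Linear Convergence Guarantee\\ for General Neural Network Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast does gradient-based training fit the data when nothing is assumed about the width of the network or its initialization? Existing guarantees for general architectures give either no rate, or a rate that may degenerate as training goes on. We prove that for almost all labels, gradient flow cannot approach zero loss slowly. For every network definable in an o-minimal structure, all inputs and almost every attainable label vector, there is a positive threshold such that every trajectory whose loss reaches it stays bounded and converges exponentially fast to an exact fit. This covers ReLU and sigmoid networks and transformers, with any number of parameters. Below the same threshold, gradient descent and shuffled SGD converge linearly with a small constant step, even for nonsmooth networks. For piecewise polynomial networks with noisy labels, we bound the threshold and the rate explicitly and uniformly in the inputs. Examples show that neither the threshold nor the exceptional labels can be removed.
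\end{abstract}

\noindent\textbf{Keywords:} gradient flow $\cdot$ linear convergence $\cdot$ neural tangent kernel $\cdot$ o-minimal structures

\section{Introduction}

Training a neural network can go wrong in several ways. The loss may stall, it may tend to zero very slowly, or it may tend to zero only while the weights diverge. This article shows that for almost all labels, only the first of these can happen.

Our starting point is the theorem of Jakhmola \cite{Jak}. It concerns piecewise polynomial networks with $P$ parameters and $M$ outputs, trained by gradient flow (GF) on $n$ samples. It asserts that if $P\ge nM$, then almost surely the predictions $F_t$ and the labels $y$ satisfy
\begin{equation}\label{eq:source}
\|y-F_t\|\le e^{-\lambda_0t}\|y-F_0\|
\end{equation}
on a given finite interval $[0,T]$. The constant $\lambda_0$ is the least eigenvalue of the neural tangent kernel (NTK) over that interval. It depends on $T$ and may tend to zero, so the statement does not imply convergence. In fact, the almost sure statement with $T=\infty$ is false at every width (Example \ref{ex:stall}). We determine when \eqref{eq:source} does hold for all time.

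\begin{theorem}[Informal theorem]
Fix a network built from the usual components, and any inputs. For almost every label vector that the network can fit, there is $\eps>0$ such that every GF trajectory, from any initialization, does one of two things. Either $\|y-F_t\|>\eps$ forever, or the parameters converge exponentially fast to a point of zero loss. Below the same threshold, gradient descent (GD) and shuffled SGD with a small constant step also converge linearly.
\end{theorem}

The proof uses genericity of the labels, where \cite{Jak} uses genericity of the initialization. A generic trajectory can converge to a singular point of the NTK, or to infinity. But if its loss tends to zero, it has to approach the labels. We show that for generic labels, the NTK is at least $c/\max(1,\|\theta\|^2)$ in the direction of the residual, at \emph{all} parameters $\theta$ of small loss. This decay in $\|\theta\|$ is just slow enough to prevent an escape to infinity.

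\paragraph{Applicability of our work}
The network only has to be locally Lipschitz and definable in an o-minimal structure. This includes every architecture and activation treated in \cite{Jak}, as well as attention, layer normalization, max pooling and GELU. Inputs may be repeated. The NTK may even be singular everywhere, as it is when $P<nM$.

\subsection{Comparison with Previous Works}

Linear convergence from a random initialization is known for particular architectures, under assumptions on the width, the data and the initial scale \cite{ALS,Du,BAM}. Those results prove that training succeeds, which is impossible in our generality. Table \ref{table} lists the results that, like ours, apply to broad classes of networks.

The closest is that of Kranz, Gallon, Dereich and Jentzen \cite{SAD}. For networks with smooth definable activations, they find a threshold below which GF drives the loss to its infimum. They allow all labels but give no rate, and they show that the weights can diverge. ReLU and discrete algorithms are listed there as beyond their methods. For generic attainable labels we obtain an exponential rate, exclude divergence, and cover both of those cases. Wang \cite{Wang} treats GD on general analytic architectures. The contraction factors there depend on the iterate, and the conclusion is arrival near a stationary point.

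\begin{table}[ht]
\centering\small
\caption{Guarantees for general architectures. PL stands for Polyak--\L ojasiewicz.}\label{table}
\begin{tabular}{|l|l|p{2.3cm}|p{4cm}|p{3.9cm}|}
\hline
\textbf{Paper}&\textbf{Method}&\textbf{Networks}&\textbf{Main hypothesis}&\textbf{Conclusion}\\\hline
\cite{Cha,LZB}&GF or GD&smooth&a PL inequality on a ball&linear rate\\
\cite{Jak}&GF&piecewise poly.&$P\ge nM$&rate on $[0,T]$ only\\
\cite{SAD}&GF&smooth&loss reaches a threshold&no rate, may diverge\\
\cite{Wang}&GD&analytic&rank condition, dissipativity&iterate-dependent rate\\
This paper&GF, GD, SGD&smooth or not&generic labels, loss reaches a threshold&linear rate for all time, weights converge\\\hline
\end{tabular}
\end{table}

In nonsmooth optimization, Charisopoulos and Davis \cite{CD} prove linear convergence of the Polyak subgradient method. They assume sharp growth and $(b)$-regularity along the solution set, and we assume neither. Subgradient sequences of general tame functions are studied through stratifications in \cite{LS,CS}.

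Several of our tools come from earlier work. Cooper \cite{Coo} applied Sard's theorem to the labels, to show that the global minima of a smooth network generically form a manifold. Our NTK bound (Lemma \ref{lem:ntk}) is a variant of the Sard theorem for asymptotic critical values. That theorem is due to Kurdyka, Orro and Simon \cite{KOS} for $C^1$ semialgebraic maps, to D'Acunto \cite{DA} for definable functions, and to Ioffe \cite{Iof} for semialgebraic set-valued maps. We need it for backpropagation Jacobians and for images of any dimension, so we give a proof. Measuring the set of near-critical values is an idea of Yomdin \cite{Yom}. Trapping a trajectory by a PL inequality is classical \cite{Pol,LZB,Cha}.

\paragraph{Our Novelty}
The \textbf{main contributions} are as follows.
\begin{itemize}
\item We characterize, for generic labels, the trajectories that satisfy \eqref{eq:source} on $[0,\infty)$. One threshold works on the whole parameter space, and the dependence of the rate on $\|\theta\|$ is optimal (Theorem \ref{thm:main}).
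\item We obtain the same threshold and rate for constant-step GD and shuffled SGD, with no smoothness assumption (Theorem \ref{thm:gd}).
\item For piecewise polynomial networks, we give explicit high-probability bounds that do not depend on the inputs (Theorem \ref{thm:explicit}).
\end{itemize}

\section{Setup and Preliminaries}

Fix an o-minimal structure on the real field \cite{vdD,Cos}. The facts we use about its \emph{definable} sets are listed in Appendix \ref{app}. By \cite{Wil}, one such structure contains all semialgebraic functions, $\exp$, $\log$ and $\operatorname{erf}$. We call $f:\R^N\times\R^P\to\R^M$ a \emph{tame network} if it is definable and locally Lipschitz in $\theta$.

Fix inputs $X_1,\dots,X_n$, put $m=nM$, and let $y=(y_1,\dots,y_n)\in\R^m$. Write
\[
f_i=f(X_i,\cdot),\quad F=(f_1,\dots,f_n),\quad r=F-y,\quad L=\tfrac12\|r\|^2,\quad R_\theta=\max(1,\|\theta\|).
\]
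The set of \emph{attainable} labels is $Y=F(\R^P)$, and $d$ is its dimension. We assume that $F$ is not constant, so $d\ge1$.

To handle kinks, we give each $f_i$ a definable set-valued Jacobian $J_i(\theta)\subset\R^{M\times P}$. We require that $J_i$ be locally bounded, with closed graph and nonempty convex values. We also require the chain rule: for every absolutely continuous curve $\gamma$ and almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}f_i(\gamma(t))=A_i\dot\gamma(t)\qquad\text{for all }A_i\in J_i(\gamma(t)).
\end{equation}
Such a $J_i$ is a conservative Jacobian in the sense of Bolte and Pauwels \cite{BP}. By their results, the Clarke Jacobian is one choice, and every choice contains it. Another is the convex hull of the matrices that backpropagation can return when each elementary operation uses a Clarke derivative.

Let $J(\theta)$ be the set of $m\times P$ matrices obtained by stacking one element of each $J_i(\theta)$. The NTK is $AA^T$, for $A\in J(\theta)$. A \emph{GF trajectory} is a locally absolutely continuous curve on $[0,\infty)$ with
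\begin{equation}\label{eq:gf}
\dot\theta(t)\in-\G(\theta(t))\quad\text{a.e.},\qquad \G(\theta):=\{A^Tr(\theta):A\in J(\theta)\}.
\end{equation}
For a $C^1$ network with its ordinary Jacobian, this reads $\dot\theta=-\nabla L(\theta)$. We put $F_t=F(\theta(t))$, and we call $\theta$ \emph{stationary} if $0\in\G(\theta)$. Trajectories need not be unique, and our results hold for all of them.

\begin{lemma}[Existence of GF trajectories]\label{lem:exist}
A trajectory starts from every point. Every solution of \eqref{eq:gf} satisfies
\[
\tfrac d{dt}L(\theta(t))=-\|\dot\theta(t)\|^2\quad\text{a.e.},\qquad\|\theta(t)-\theta(0)\|\le\sqrt{tL(\theta(0))}.
\]
\end{lemma}
\begin{proof}
The map $\G$ is upper semicontinuous with nonempty compact convex values, so local solutions exist \cite[Chapter 2]{AC}. If $\dot\theta=-A^Tr$, then \eqref{eq:chain} gives $\frac d{dt}L=r^TA\dot\theta=-\|\dot\theta\|^2$. The Cauchy--Schwarz inequality gives the second bound, which excludes blow-up.
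\end{proof}

All our convergence proofs go through the following property.

\begin{definition}
The label vector $y$ is \emph{$\eps$-regular} if there is a cone $\cone\subset\R^m$ such that every $\theta\in\R^P$ with $\|r(\theta)\|\le\eps$ satisfies $r(\theta)\in\cone$ and
\begin{equation}\label{eq:reg}
R_\theta\|A^Tu\|\ge16\,\eps\|u\|\qquad\text{for all }A\in J(\theta),\ u\in\cone.
\end{equation}
\end{definition}

When $\cone=\R^m$, this says that the least eigenvalue of the NTK is at least $(16\eps/R_\theta)^2$ on the whole sublevel set. That set is usually unbounded.

\section{Main Result}

\begin{theorem}[Linear convergence of GF for all time]\label{thm:main}
For every tame network and all inputs, there is a closed definable set $\Sigma\subset\R^m$ with $\dim\Sigma<d$ and the following property. For each $y\notin\Sigma$ there is $\eps>0$ such that every GF trajectory satisfies (a) and (b).
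\begin{enumerate}
\item[(a)] Suppose that $\|y-F_{t_0}\|\le\eps$ for some $t_0$, and put $R=R_{\theta(t_0)}$. Then $\theta(t)$ converges to a point $\theta_\infty$ of zero loss, and for all $t\ge t_0$,
\[
\|y-F_t\|\le e^{-\eps^2(t-t_0)/R^2}\|y-F_{t_0}\|,\qquad\|\theta(t)-\theta_\infty\|\le\frac R\eps\|y-F_t\|.
\]
\item[(b)] If $\theta(0)$ is not stationary, the following are equivalent: (i) $\|y-F_t\|\le\eps$ for some $t$; (ii) $L(\theta(t))\to0$; (iii) there is $\lambda_0>0$ such that \eqref{eq:source} holds for all $t\in[0,\infty)$.
\end{enumerate}
Moreover, (a) and (b) hold for every pair $(y,\eps)$ such that $y$ is $\eps$-regular.
\end{theorem}

The set $\Sigma$ is Lebesgue null. It is also null for $d$-dimensional Hausdorff measure, while $Y$ is not. This is what we mean by ``almost every attainable label vector''.

\begin{proof}
Lemma \ref{lem:ntk} below constructs $\Sigma$ and shows that each $y\notin\Sigma$ is $\eps$-regular for some $\eps$. So assume that $y$ is $\eps$-regular. The function $a(t)=\|y-F_t\|$ is nonincreasing, and if it reaches zero the trajectory stops.

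(a) Put $\nu=8\eps/R$. For $t\ge t_0$, as long as $\|\theta(t)\|\le2R$ and $a>0$, inequality \eqref{eq:reg} gives $\|\dot\theta\|\ge\nu a$. By Lemma \ref{lem:exist},
\begin{equation}\label{eq:trap}
\dot a=-\|\dot\theta\|^2/a\le-\nu\|\dot\theta\|\le-\nu^2a.
\end{equation}
The length travelled after $t_0$ is therefore at most $\eps/\nu=R/8$, so $\|\theta(t)\|$ never reaches $2R$. Integrating \eqref{eq:trap} gives $a(t)\le e^{-\nu^2(t-t_0)}a(t_0)$. It also shows that the length travelled after time $t$ is at most $a(t)/\nu$. Both claims follow.

(b) Clearly (iii) implies (ii), and (ii) implies (i). Let $\phi(t)=\log(a(0)/a(t))\in[0,\infty]$, which is nondecreasing. Since $\theta(0)$ is not stationary and $\G$ has closed graph, $\|\dot\theta\|\ge b>0$ almost everywhere on some interval $[0,t_1]$. On that interval $\phi(t)\ge b^2t/a(0)^2$. Hence $\phi(t)/t$ is bounded away from zero on every bounded interval. Under (i), part (a) gives $\liminf_{t\to\infty}\phi(t)/t>0$, and (iii) follows.
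\end{proof}

\begin{remark}
The proof of (b) shows that on a finite interval $[0,T]$, inequality \eqref{eq:source} holds from every non-stationary initialization, for all labels and all $P$. This recovers the finite-horizon estimate of \cite{Jak}. It cannot hold for a trajectory that rests at a stationary point of positive loss.
\end{remark}

We turn to discrete time. In each \emph{epoch}, split $\{1,\dots,n\}$ into batches in any way and in any order. For each batch $B$ in turn, perform
\[
\theta\leftarrow\theta-\eta\sum_{i\in B}A_i^T(f_i(\theta)-y_i),\qquad A_i\in J_i(\theta)\text{ arbitrary}.
\]
Let $\theta_k$ be the parameter after $k$ epochs, put $r_k=r(\theta_k)$, and call $(\theta_k)$ a \emph{run}. A single batch gives GD, and random splittings give shuffled SGD.

\begin{theorem}[Extension to GD and SGD]\label{thm:gd}
Let $y$ be $\eps$-regular, as every $y\notin\Sigma$ is for some $\eps$.
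\begin{enumerate}
\item[(a)] For every $R\ge1$ there is $\eta_0>0$ such that every run with $0<\eta\le\eta_0$, $\|\theta_0\|\le R$ and $\|r_0\|\le\eps$ converges to a point of zero loss, and
\[
\|r_k\|\le2e^{-\eps^2\eta k/R^2}\|r_0\|\qquad\text{for all }k.
\]
\item[(b)] Suppose that $L\to0$ along every GF trajectory from $\theta^*$. Then there are $C_1,\lambda_1>0$ such that every run with $\eta$ and $\|\theta_0-\theta^*\|$ small enough satisfies $\|r_k\|\le C_1e^{-\lambda_1\eta k}$ for all $k$.
\end{enumerate}
\end{theorem}

A step across a kink can increase the loss, so there is no descent lemma. We instead take a long block of epochs and find a scale at which the path is nearly straight, as in quantitative differentiation \cite{Dor}. At that scale we apply an approximate chain rule, Lemma \ref{lem:tube}.

\begin{proof}
\emph{Step 1: constants.} Put $\nu=8\eps/R$ and $\K=\{\theta:\|\theta\|\le2R,\ \|r(\theta)\|\le\eps\}$. Let $\mathbb B$ be the closed ball of radius $2R+1$ about the origin. Choose $\Lambda>0$ so that all elements of all $J_i$ have norm at most $\Lambda/n$ on $\mathbb B$. By \eqref{eq:chain}, $F$ is $\Lambda$-Lipschitz on $\mathbb B$.

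Each $\bar\theta\in\K$ has a neighbourhood on which $J_i$ lies within $\nu/(4n)$ of the convex set $J_i(\bar\theta)$. By compactness of $\K$ and \eqref{eq:reg}, there is $\delta\in(0,1/4]$ with the following property. If $\theta\in\K$ and each $\bar A_i$ lies in the convex hull of $\bigcup_{\|\xi-\theta\|\le\delta}J_i(\xi)$, then the stacked matrix satisfies
\begin{equation}\label{eq:avg}
\|\bar A^Tu\|\ge\tfrac34\nu\|u\|\qquad(u\in\cone).
\end{equation}
Let $C$ be the constant of Lemma \ref{lem:tube}. Choose an integer $q\ge2$ with $\Lambda/q\le\nu/4$ and $(6C+3)\Lambda^2/q\le\nu^2/8$, and put $K=q^{q^2}$. Choose $\eta_0$ so that for $\eta\le\eta_0$, the number $T=K\eta$ satisfies
\[
2\Lambda\eps T\le\delta,\qquad2\Lambda^2T\le1/q,\qquad\nu^2T\le8.
\]

\emph{Step 2: one block.} Consider $K$ epochs starting from any $\theta_0\in\K$, and let $a=\|r_0\|$. If $a=0$ the run is constant. Otherwise put $u=r_0/a\in\cone$. While the iterates lie in $\mathbb B$ and have residual norm at most $2a$, each sample moves them by at most $2\Lambda\eta a/n$. By induction over the updates, each epoch has length at most $2\Lambda\eta a$, and every point $\xi$ visited in the block satisfies
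\begin{equation}\label{eq:block}
\|\xi-\theta_0\|\le2\Lambda Ta\le\delta,\qquad\|r(\xi)-r_0\|\le2\Lambda^2Ta\le a/q.
\end{equation}
Let $A^{(k)}$ be the stack of the $n$ matrices used between $\theta_k$ and $\theta_{k+1}$, and put $g_k=(\theta_{k+1}-\theta_k)/(\eta a)$. Then
\begin{equation}\label{eq:g}
\|g_k\|\le2\Lambda,\qquad\|g_k+(A^{(k)})^Tu\|\le\Lambda/q\qquad(0\le k<K).
\end{equation}

\emph{Step 3: a good scale.} For $0\le j\le q^2$, cut $\{0,\dots,K-1\}$ into consecutive windows of length $q^j$. Let $g^{(j)}_k$ be the average of $g$ over the window containing $k$. The differences $g^{(j-1)}-g^{(j)}$ are orthogonal for the averaged inner product, so their mean squares sum to at most $4\Lambda^2$. Hence some $j\ge1$ satisfies
\[
\frac1K\sum_k\|g^{(j-1)}_k-g^{(j)}_k\|\le2\Lambda/q.
\]
Fix this $j$ and put $\omega=q^j$. For a window $W$ of length $\omega$, let $g_W$, $A_W$ and $b_W$ be the averages over $W$ of $g_k$, $A^{(k)}$ and $\|g_k^{(j-1)}-g_W\|$. Then $b_W\le4\Lambda$, and the mean of $b_W$ over the windows is at most $2\Lambda/q$. By \eqref{eq:avg} and \eqref{eq:g}, $\|g_W\|\ge\nu/2$. So the mean $\mathcal E$ of $\|g_W\|^2$ over the windows satisfies $\mathcal E\ge\nu^2/4$.

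\emph{Step 4: descent on a window.} Let $W$ start at $k_0$. Put $x=\theta_{k_0}$ and $v=\theta_{k_0+\omega}-x=\omega\eta a\,g_W$. Given $t\in[0,1)$, let $k=k_0+\lfloor t\omega\rfloor$, and let $k'$ be the first index of the window of length $\omega/q$ containing $k$. Put $x'=x+\frac{k'-k_0}\omega v$. Every point $\xi$ visited between $\theta_k$ and $\theta_{k+1}$ satisfies $\|\xi-\theta_{k'}\|\le2\Lambda\omega\eta a/q$. Moreover,
\[
\|\theta_{k'}-x'\|=\eta a\Big\|\sum_{k_0\le l<k'}(g^{(j-1)}_l-g_W)\Big\|\le\omega\eta a\,b_W,\qquad\|x'-x-tv\|\le2\Lambda\omega\eta a/q.
\]
Thus $\|\xi-x-tv\|\le\beta:=\omega\eta a(b_W+4\Lambda/q)$. Since $\beta\le3\delta$, the $\beta$-neighbourhood of $[x,x+v]$ lies in $\mathbb B$. Lemma \ref{lem:tube}, applied to each $f_i$, gives $\|F(x+v)-F(x)-A_Wv\|\le C\Lambda\beta$. With \eqref{eq:g}, this yields
\[
\langle u,F(x+v)-F(x)\rangle\le\omega\eta a\big(-\|g_W\|^2+2\Lambda^2/q+C\Lambda(b_W+4\Lambda/q)\big).
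\]

\emph{Step 5: proof of (a).} Put $\Delta=r_K-r_0$. Summing over the windows gives
\[
\langle u,\Delta\rangle\le Ta\big(-\mathcal E+(6C+2)\Lambda^2/q\big).
\]
We have $\|r_K\|\le a+\langle u,\Delta\rangle+\|\Delta\|^2/(2a)$, and by \eqref{eq:block} the last term is at most $Ta\Lambda^2/q$. By the choice of $q$,
\[
\|r_K\|\le a(1-T\mathcal E/2)\le ae^{-\nu^2T/8},\qquad
\|\theta_K-\theta_0\|\le Ta\sqrt{\mathcal E}\le\frac{2Ta\mathcal E}\nu\le\frac4\nu(a-\|r_K\|).
\]
Now start with $\|\theta_0\|\le R$ and iterate over blocks. The second bound telescopes to at most $4\eps/\nu=R/2$, so every block starts in $\K$. The first bound then applies to every block. Inside a block we lose at most the factor $(1+1/q)e^{\eps^2T/R^2}\le\frac32e^{1/8}<2$. This proves the rate. The step lengths are summable, so the run converges.

\emph{Step 6: proof of (b).} We claim that there is an integer $j$ such that every run with $\eta\le1/j$ and $\|\theta_0-\theta^*\|\le1/j$ has an index $k\le j/\eta$ with $\|r_k\|\le\eps$ and $\max_{l\le k}\|\theta_l\|\le j$. If not, pick a violating run for each $j$. By Lemma \ref{lem:euler}, a subsequence converges locally uniformly to a GF trajectory from $\theta^*$. That trajectory has $\|r\|<\eps$ at some finite time, which is a contradiction for large $j$. Now apply (a) from epoch $k$ with $R=j$. The earlier residuals are bounded, and $\eta k\le j$, so they are absorbed in $C_1$.
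\end{proof}

It remains to prove that generic labels are regular.

\begin{lemma}[Uniform positivity of the NTK]\label{lem:ntk}
There is a closed definable set $\Sigma\supset\overline Y\setminus Y$ with $\dim\Sigma<d$ and the following property. Each $z^*\in Y\setminus\Sigma$ has a neighbourhood in $Y$ that is the image of a $C^2$ embedding $\psi$ of an open subset of $\R^d$, and there is $\mu>0$ such that
\begin{equation}\label{eq:key}
R_\theta\|A^Tu\|\ge\mu\|D\psi(w)^Tu\|_\infty\qquad\text{whenever }F(\theta)=\psi(w),\ A\in J(\theta),\ u\in\R^m.
\end{equation}
Consequently, every $y\notin\Sigma$ is $\eps$-regular for some $\eps>0$.
\end{lemma}
\begin{proof}
Decompose $Y$ into finitely many $C^2$ cells. Put into $\Sigma$ the closures of the cells of dimension less than $d$, and the closures of the frontiers of the $d$-cells. Each remaining point of $\overline Y$ lies in one $d$-cell and in the closure of no other cell. So it suffices to treat one $d$-cell $\psi(\Omega)$, where $\Omega=(0,1)^d$ and $\psi$ is a definable $C^2$ embedding. For $w\in\Omega$ and $R\ge1$, consider the definable function
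\[
h(w,R)=\min\Big(1,\ \inf\big\{R\|A^Tu\|:\ F(\theta)=\psi(w),\ \|\theta\|\le R,\ A\in J(\theta),\ \|D\psi(w)^Tu\|_\infty=1\big\}\Big),
\]
where $\inf\emptyset=\infty$.

\emph{Step 1.} We claim that, with $C$ independent of $R$,
\begin{equation}\label{eq:vol}
\operatorname{vol}\{w:h(w,R)<\kappa\}\le C\kappa\qquad(0<\kappa<1).
\end{equation}
Let $E_j$ be the set of $w$ for which some $(\theta,A,u)$ as above has $\langle\partial_j\psi(w),u\rangle=1$ and $\|A^Tu\|<\kappa/R$. Since $u$ may be replaced by $-u$, the sets $E_1,\dots,E_d$ cover the set in \eqref{eq:vol}.

Fix all coordinates of $w$ except $t=w_j$, and let $I=\{t:w\in E_j\}$. Definable choice gives such a parameter $\theta=s(t)$ for $t\in I$, jointly definable in $(w,R,\kappa)$. Up to a finite set, $I$ is a union of open intervals on which $s$ is $C^1$. Differentiating $F(s(t))=\psi(w)$ with \eqref{eq:chain} gives $As'(t)=\partial_j\psi(w)$ for almost every $t\in I$ and all $A\in J(s(t))$. For the pair $(A,u)$ belonging to $s(t)$,
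\[
1=\langle A^Tu,s'(t)\rangle\le\frac\kappa R\|s'(t)\|.
\]
Since $\|s\|\le R$, Lemma \ref{lem:var} gives $|I|\le\frac\kappa R\int_I\|s'\|\le C'\kappa$. Fubini's theorem proves \eqref{eq:vol}.

\emph{Step 2.} By the monotonicity theorem, $h(w,\infty):=\lim_{R\to\infty}h(w,R)$ exists. By Fatou's lemma, \eqref{eq:vol} also holds for $R=\infty$. Hence for almost every $w$, we have $h(w,\infty)>0$ and $h(w,k)>0$ for all integers $k\ge1$. Also $h(w,R)\ge h(w,k)/k$ for $1\le R\le k$. It follows that $H(w):=\inf_{R\ge1}h(w,R)$ is positive almost everywhere.

The function $H$ is definable. So it is continuous and positive on a definable open set $\Omega'\subset\Omega$ with $\dim(\Omega\setminus\Omega')<d$. Add the closure of $\psi(\Omega\setminus\Omega')$ to $\Sigma$. Near each point of $\Omega'$ we have $H\ge\mu$ for some $\mu>0$. Taking $R=R_\theta$ and rescaling $u$ gives \eqref{eq:key}.

\emph{Step 3.} Let $y\notin\Sigma$. If $y\notin\overline Y$, any $\eps<\operatorname{dist}(y,Y)$ will do. Otherwise $y=\psi(w^*)$. Let $\Pi$ be the orthogonal projection onto the range of $D\psi(w^*)$, and put $\cone=\{u:\|\Pi u\|\ge\|u\|/2\}$. Since $D\psi(w^*)$ is injective, there is $b>0$ such that for all $w$ near $w^*$,
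\[
\psi(w)-y\in\cone,\qquad\|D\psi(w)^Tu\|_\infty\ge b\|u\|\quad(u\in\cone).
\]
For small $\eps$, every point of $Y$ within $\eps$ of $y$ is $\psi(w)$ for such a $w$. If also $16\eps\le\mu b$, then \eqref{eq:key} implies \eqref{eq:reg}.
\end{proof}

\begin{corollary}[Extension to other losses]\label{cor:loss}
Let $\ell$ be $C^2$ on an open set containing $Y$. Suppose that for some $z^*\in Y\setminus\Sigma$ and $\alpha>0$,
\[
\ell(z)-\ell(z^*)\ge\alpha\min(1,\|z-z^*\|^2)\qquad(z\in Y).
\]
Then, for some $\eps>0$, Theorem \ref{thm:main}(a) holds for the flow $\dot\theta\in-J(\theta)^T\nabla\ell(F(\theta))$, with $a(t)=\sqrt{2(\ell(F_t)-\ell(z^*))}$ in place of $\|y-F_t\|$ and with a global minimizer as the limit.
\end{corollary}
\begin{proof}
Write $z^*=\psi(w^*)$. The function $\ell\circ\psi$ has a minimum with positive definite Hessian at $w^*$. When $a$ is small, $F_t=\psi(w)$ with $w$ near $w^*$, and so $\|\nabla(\ell\circ\psi)(w)\|_\infty\ge ba$ for a constant $b>0$. Taking $u=\nabla\ell(F_t)$ in \eqref{eq:key} gives $R_\theta\|\dot\theta\|\ge\mu ba$. The chain rule gives $a\dot a=-\|\dot\theta\|^2$. For small $\eps$ with $16\eps\le\mu b$ we recover \eqref{eq:trap}, and we conclude as before.
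\end{proof}

One case is cross-entropy with soft labels $y\in Y\setminus\Sigma$, for a network ending in a softmax. There $z^*=y$, and the growth condition is Pinsker's inequality. Another case is the squared loss with unattainable labels $y=z^*+v$, where $v$ is small and normal to $Y$ at $z^*$. There the growth condition follows from $|\langle v,z-z^*\rangle|\le C\|v\|\|z-z^*\|^2$ on $Y$.

We now make $\eps$ explicit. Call $f$ \emph{piecewise polynomial of size $S$} if a circuit with binary gates $+$, $\times$ and $\max$ computes it from $X$, $\theta$ and real constants, and $S\ge2$ bounds both $M$ and the number of nodes, inputs included. Here $J_i$ is the convex hull of the backpropagation matrices. At a tie, a $\max$ gate may use any convex combination of its incoming gradients. Every continuous piecewise polynomial activation has the form $p_0(x)+\sum_kp_k(\max(x-c_k,0))$ with polynomials $p_k$. So this class contains all networks in the main theorem of \cite{Jak}, and also ReLU networks.

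\begin{theorem}[Explicit threshold and rate]\label{thm:explicit}
There is an absolute constant $c$ with the following property. Let $f$ be piecewise polynomial of size $S$, and let the inputs be arbitrary. Suppose that each coordinate of $y$, conditionally on the others, has a density bounded by $\rho$. Then for every $\eps>0$, with probability at least
\[
1-\rho\,\eps\exp((nS)^c),
\]
the vector $y$ is $\eps$-regular with $\cone=\R^m$. On this event, Theorems \ref{thm:main} and \ref{thm:gd} hold with this $\eps$.
\end{theorem}

For instance, add independent $\mathcal N(0,\tau^2)$ noise to arbitrary labels. With probability at least $1-\delta$, the threshold $\eps=\delta\tau\exp(-(nS)^c)$ works for all trajectories at once. The case of interest is $d=m$, since otherwise noisy labels are almost surely unattainable.

\begin{proof}
Write $\Gamma$ for any quantity bounded by $\exp((nS)^{O(1)})$, with an absolute implied constant. Call a first-order formula over $\R$ \emph{short} if it has $O(1)$ quantifier blocks, $(nS)^{O(1)}$ variables, and $(nS)^{O(1)}$ polynomials of degree $O(1)$. By quantifier elimination \cite[Theorem 14.16]{BPR}, a short formula is equivalent to a quantifier-free one with at most $\Gamma$ polynomials of degree at most $\Gamma$. In particular, a subset of $\R$ defined by a short formula has at most $\Gamma$ components. These bounds do not depend on the coefficients.

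The graphs of $F$ and $J$ have short existential definitions. Indeed, we introduce variables for the value and the gradient of each node, and for the weight at each $\max$ gate. By Carath\'eodory's theorem, $MP+1$ backpropagation matrices suffice for each convex combination.

Put $\kappa=16\sqrt m\,\eps$, and consider the closed sets
\[
Z_j=\{\theta:\ R_\theta\|A^Tu\|\le\kappa\text{ for some }A\in J(\theta)\text{ and some }u\text{ with }u_j=\|u\|_\infty=1\}.
\]
Outside their union, \eqref{eq:reg} holds for all $u\in\R^m$. So with $E=\bigcup_{j\le m}F(Z_j)$, it suffices to bound the probability that $y\in E+[-\eps,\eps]^m$.

Fix a line $z+\R e_j$, and let $I=\{t:z+te_j\in F(Z_j)\}$. For $t\in I$, take the points of least norm in the closed set $Z_j\cap F^{-1}(z+te_j)$, and let $s(t)$ be the lexicographically first of them. The graph of each coordinate $s_p$ has a short definition and empty interior. It therefore lies in the zero set of a nonzero polynomial of degree at most $\Gamma$, namely the product of the nonzero polynomials in its quantifier-free description.

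By \eqref{eq:chain}, $As'(t)=e_j$ for almost every $t\in I$ and all $A\in J(s(t))$. Pairing with $u$ gives $R_{s(t)}\le\kappa\|s'(t)\|$. Hence some coordinate satisfies $\max(1,|s_p|)\le\sqrt P\kappa|s_p'|$. Zeros of $s_p$ at which $s_p'\ne0$ are isolated. So, up to a null set, $I$ is covered by the $P$ sets
\[
\{t\in\operatorname{int}I:\ s_p'(t)\text{ exists and }0<|s_p(t)|\le\sqrt P\kappa|s_p'(t)|\}.
\]
Each has a short definition, and so has at most $\Gamma$ components. By Lemma \ref{lem:alg}, each component has length at most $\Gamma\kappa$. Thus $|I|\le\Gamma\eps$. Conditioning on all coordinates of $y$ but the $j$-th, and summing over $j$, gives $\p(y\in E)\le\Gamma\rho\eps$.

Finally, put $E^{(0)}=E$ and $E^{(j)}=E^{(j-1)}+[-\eps,\eps]e_j$. These sets have short definitions. A line parallel to $e_j$ meets $E^{(j-1)}$ in at most $\Gamma$ components, so it meets $E^{(j)}\setminus E^{(j-1)}$ in length at most $2\Gamma\eps$. Conditioning again and summing gives $\p(y\in E^{(m)})\le\Gamma\rho\eps$.
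\end{proof}

\begin{corollary}[Specific architectures]
Theorems \ref{thm:main} and \ref{thm:gd} apply to DNNs, CNNs, ResNets, GCNs and transformers of any size. These may use continuous piecewise polynomial, sigmoid, tanh, softplus, SiLU or GELU activations, max pooling, and layer normalization with a positive stabilizing constant. Moreover:
\begin{enumerate}
\item (Exact criterion) Let $y\notin\Sigma$, and draw $\theta(0)$ from an everywhere positive density. Then GF converges linearly to zero loss with positive probability if and only if $\inf L=0$.
\item (ReLU) Let $M=1$, and let no affine hyperplane contain more than $N$ inputs. With one hidden layer of $4\lceil n/N\rceil$ ReLU neurons with biases, so that $P=O(n+N)$, this probability is positive for almost every $y\in\R^n$.
\item (Teacher labels) If $F$ is analytic, then $F(\theta^*)\notin\Sigma$ for almost every $\theta^*$, whatever $P$ and $n$ are.
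\end{enumerate}
\end{corollary}
\begin{proof}
The listed operations are locally Lipschitz and definable in the structure of \cite{Wil}, and composition preserves both properties. For item 1, if $\inf L=0$, apply Theorem \ref{thm:main}(a) on the nonempty open set $\{\|r\|<\eps\}$. The converse is clear. For item 2, such a network fits every real label vector \cite{BELM}.

For item 3, a definable section of $F$ over a $d$-cell of $Y$ is differentiable somewhere. So $DF$ has rank at least $d$ at one point, and by analyticity on a dense set. Hence $F$ maps no nonempty open set into $\Sigma$. The definable set $F^{-1}(\Sigma)$ has empty interior and is therefore null.
\end{proof}

\section{Examples}

Four examples show what cannot be improved. In each of them, $J$ is the backpropagation Jacobian.

\begin{example}[The threshold is needed]\label{ex:stall}
Take a fully connected ReLU or leaky ReLU network with biases and $M=1$, of any depth and widths. Let $n\ge N+2$. For almost all labels, the best affine fit $\alpha(x)$ has loss $L^*>0$. As in \cite{YSJ}, choose $\theta^*$ realizing $\alpha$ with all preactivations positive on the data. To do so, let one neuron in each hidden layer carry $\alpha(x)+b$ with $b$ large, give the others zero weights and bias $1$, and subtract $b$ at the output.

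Near $\theta^*$ the network is affine on the data, so there $L$ is a polynomial and $L\ge L^*$. A local minimum of an analytic function is Lyapunov stable for GF \cite{AK}. Hence the loss stays at least $L^*$ from an open set of initializations, however large $P$ is. On that set the NTK has rank at most $N+1<n$. So $P\ge nM$ does not imply the almost sure positive definiteness claimed in \cite{Jak}.
\end{example}

\begin{example}[Exceptional labels exist]
Let $f(x,\theta)=(\theta x)^2$, $n=1$ and $y=0$. For all nonzero $x$ and $\theta(0)$, we have $\theta(t)^{-2}=\theta(0)^{-2}+4x^4t$. The loss tends to zero like $t^{-2}$. So generic inputs and initializations cannot replace generic labels, and $\dim\Sigma=d-1$ can be forced.
\end{example}

\begin{example}[The factor $R^{-2}$ is optimal]
Let $F(a,w)=aw$ with $a\in\R$ and $w\in\R^2$. This is a two-layer linear network on one input. Given $y\ne0$ and $\eps>0$, choose $z\ne0$ with $0<\|z-y\|\le\eps$ and $z-y\perp z$. Starting from $\theta(0)=(a,z/a)$, the derivative of $\log\|y-F_t\|$ at $t=0$ is $-a^2$. As $a\to0$, we have $a^2\sim\|z\|^2/\|\theta(0)\|^2$.
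\end{example}

\begin{example}[The threshold can be exponentially small]
Let $s_k$, for $k\ge2$, be the $k$-fold iterate of the tent map $\max(0,\min(2x,2-2x))$, as in \cite{Tel}. The map $F(\theta)=\theta+s_k(\theta)$ has size $O(k)$. Each multiple of $2^{1-k}$ in $(0,1)$ is a local minimum and a fixed point of $F$, and so is stationary for every label. For $y$ uniform on $[0,1]$, the conclusion of Theorem \ref{thm:main}(a) thus fails almost surely for $\eps=2^{1-k}$. So the factor $\exp((nS)^c)$ in Theorem \ref{thm:explicit} cannot be made subexponential in $S$.
\end{example}

\section{Conclusion and Future Directions}

For tame networks and generic labels, GF either stays a fixed distance away from fitting the data or fits it exponentially fast with bounded weights. Any proof that GF reaches zero loss in the limit therefore gives a linear rate for almost all labels. If it covers all trajectories from the initialization, it gives one for GD and shuffled SGD too.

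We do not prove that a given initialization reaches the threshold, and Example \ref{ex:stall} shows that this can fail. Bounding the probability of reaching it requires information about the architecture. It would also be useful to find architectures with a polynomially small threshold, and to replace our very conservative step size by a realistic one. Cross-entropy with hard labels lies outside Corollary \ref{cor:loss} when its infimum is not attained.

\appendix
\section{Auxiliary Results}\label{app}

We use the following standard facts \cite{vdD,Cos}. Sets given by first-order formulas in definable sets are again definable.
\begin{itemize}
\item \emph{Cell decomposition.} A definable set is a finite disjoint union of cells. Each cell is the image of some $(0,1)^k$ under a definable $C^2$ embedding. The cells can be chosen so that a given definable function is $C^2$ on each of them.
\item \emph{Monotonicity.} A definable function of one variable is piecewise monotone, with finitely many pieces.
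\item \emph{Dimension.} The frontier $\overline E\setminus E$ of a nonempty definable set $E$ has smaller dimension than $E$. Definable maps do not increase dimension. For a definable subset of $\R^k$, being null, having empty interior, and having dimension less than $k$ are equivalent.
\item \emph{Definable choice.} A definable family of nonempty sets has a definable selection.
\item \emph{Uniform finiteness.} The members of a definable family have a bounded number of connected components.
\end{itemize}

\begin{lemma}\label{lem:var}
Let $s_a:I_a\to\R^k$ be a definable family of bounded maps, with $I_a\subset\R$. Then $\int_{I_a}\|s_a'\|\le C\sup\|s_a\|$, with $C$ independent of $a$.
\end{lemma}
\begin{proof}
Fix a coordinate of $s_a$. The sets on which its derivative is positive, or negative, form definable families. So they consist of a bounded number of points and intervals. On each interval the coordinate is monotone, and its variation is at most $2\sup\|s_a\|$.
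\end{proof}

The next lemma says that Jacobians taken near a segment give almost the correct increment along it. A related qualitative statement, on limits of gradients in definable families, is due to Schechtman \cite{Sch}.

\begin{lemma}[Approximate chain rule]\label{lem:tube}
There is $C$, depending only on the maps $f_i$ and $J_i$, with the following property. Suppose that the elements of $J_i$ have norm at most $\Lambda$ on the closed $\beta$-neighbourhood of $[x,x+v]$. Let $A(t)$ be measurable, with $A(t)\in J_i(\xi(t))$ and $\|\xi(t)-x-tv\|\le\beta$ for $t\in[0,1)$. Then
\[
\Big\|f_i(x+v)-f_i(x)-\int_0^1A(t)v\,dt\Big\|\le C\Lambda\beta.
\]
\end{lemma}
\begin{proof}
Put $\phi(t)=f_i(x+tv)$. For all but finitely many $t$, we can define
\[
e(t)=\max\{\|Av-\phi'(t)\|:\ \|\xi-x-tv\|\le\beta,\ A\in J_i(\xi)\},
\]
and the maximum is attained by compactness. It suffices to bound $\int_0^1e$. Choose a maximizing point $\xi=\zeta(t)$, definably in $(x,v,\beta,t)$. Put $p_1(t)=\zeta(t)-x-tv$ and $p_2(t)=f_i(\zeta(t))-\phi(t)$. Then $\|p_1\|\le\beta$, and $\|p_2\|\le\Lambda\beta$ by \eqref{eq:chain}.

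The curve $\zeta$ is $C^1$ outside a finite set. So for almost every $t$ and all $A\in J_i(\zeta(t))$, the chain rule gives $p_2'=A(v+p_1')-\phi'$. Thus $e\le\|p_2'\|+\Lambda\|p_1'\|$ almost everywhere. Now apply Lemma \ref{lem:var} to $p_1$ and $p_2$.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $Q\ne0$ be a real polynomial in two variables of degree at most $D$, where $D\ge1$. Let $\phi$ be differentiable on an interval $I$, with $Q(t,\phi(t))=0$ and $0<|\phi|\le\kappa|\phi'|$. Then $|I|\le36D^5\kappa$.
\end{lemma}
\begin{proof}
We may assume that $I$ is bounded. Write $Q=\sum_{j=0}^Dq_j(t)x^j$. The nonzero $q_j$ have at most $D^2$ complex roots in total. Cut $I$ into $D^2+1$ equal open intervals. One of them contains the real part of no root. Let $I'$ be its middle third, and fix $t_0\in I'$. On $I'$, the distance to each root varies by a factor of at most $2$. Hence $2^{-D}\le|q_j(t)/q_j(t_0)|\le2^D$ for each nonzero $q_j$.

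For each $t\in I'$, the terms $q_j(t)\phi(t)^j$ sum to zero and are not all zero. So the largest in absolute value is at most $D$ times the second largest. If their indices are $j$ and $k$, then
\[
\big|(j-k)\log|\phi(t)|-\log|q_k(t_0)/q_j(t_0)|\big|\le\log D+2D\log2\le3D.
\]
There are at most $D^2$ pairs $\{j,k\}$, so the image of $I'$ under $\log|\phi|$ has measure at most $6D^3$. By the mean value theorem, this image is an interval of length at least $|I'|/\kappa$. Therefore $|I|=3(D^2+1)|I'|\le36D^5\kappa$.
\end{proof}

\begin{lemma}\label{lem:euler}
Consider runs with step sizes $\eta_j\to0$ and initial points tending to $\theta^*$. Let $p_j$ be the piecewise linear curve that passes through the $k$-th iterate of the $j$-th run at time $k\eta_j$. Then a subsequence of $(p_j)$ converges locally uniformly to a GF trajectory from $\theta^*$.
\end{lemma}
\begin{proof}
This is the usual compactness argument \cite{AC}. Fix $T$, and let $B$ be the ball of radius $1+\sqrt{TL(\theta^*)}$ about $\theta^*$. Stop $p_j$ at $\tau_j$, the minimum of $T$ and its exit time from $B$. For large $j$, the stopped curves are uniformly Lipschitz, and for $t<\tau_j$ all points of the current epoch lie within $O(\eta_j)$ of $p_j(t)$.

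Along a subsequence, $\tau_j\to\tau$, the stopped curves converge uniformly to a curve $p$, and their derivatives converge weakly in $L^2$. By upper semicontinuity of the $J_i$, we have $\operatorname{dist}(\dot p_j(t),-\G(p(t)))\to0$ for almost every $t<\tau$. Since $\G$ has closed convex values, Mazur's lemma shows that $p$ solves \eqref{eq:gf} on $[0,\tau]$. By Lemma \ref{lem:exist}, $p(\tau)$ is interior to $B$, so $\tau_j=T$ for large $j$. A diagonal argument over integer $T$ finishes the proof.
\end{proof}

\end{document}
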